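\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title{High-frequency Criteria for the Stability of\\
Perturbed Infinite-dimensional Sampled-data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponentially stable sampled-data system on a Banach space is perturbed so that
the generators converge in the norm resolvent sense and the semigroups have a common
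exponential bound. We prove that the perturbed systems are eventually uniformly
exponentially stable if and only if the upper limit of the distance between the
perturbed and nominal semigroups decays exponentially in time. This distance need not
be small. On Hilbert spaces, the condition is equivalent to a resolvent bound at high
frequencies. Control operators may be unbounded, provided that their products with the
resolvents converge and the nominal step response is norm continuous at zero.
For bounded control operators and additive perturbations that yield a generator on a
Hilbert space, we replace the Miyadera-Voigt condition of Wakaiki and Yamamoto by a
weaker resolvent condition, and we prove a converse. We also show that their theorem on
relatively bounded perturbations holds only for analytic semigroups.
\end{abstract}

\section{Introduction}
This paper asks which perturbations of an infinite-dimensional plant are tolerated by a
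stabilizing sampled-data controller. A digital controller is designed from a model, and
the errors in a model given by a partial differential equation are typically unbounded
operators. They may be of the same order as the generator and may change its domain.

For continuous-time systems, robustness is treated by the theory of stability radii
\cite{PT,CLMR}; see \cite{SCG} for recent work on relatively bounded perturbations.
For sampled-data systems, there are results on stabilization \cite{RT}, on fast sampling
\cite{LRT}, and on Lipschitz perturbations \cite{WS}. Closest to this paper is the work
of Wakaiki and Yamamoto \cite{WY}, who considered bounded control operators. They proved
that exponential stability survives small Miyadera-Voigt perturbations
\cite[Theorem~1.2]{WY} and, for analytic semigroups, small relatively bounded
perturbations \cite[Theorem~1.3]{WY}. Wakaiki \cite{W} then treated small
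Desch-Schappacher perturbations with unbounded control operators. All three conditions
are sufficient only, and each of them forces the perturbed semigroup to be close to the
nominal one in the operator norm. An arbitrarily small error in a wave speed can violate
this requirement.

Let $X$ and $U$ be complex Banach spaces, and let $A$ generate a strongly continuous
semigroup $T(t)$ on $X$. We write $A_{-1}$ and $T_{-1}(t)$ for their extensions to the
extrapolation space $X_{-1}$; see \cite[Section~II.5]{EN}. Given a sampling period
$\tau>0$, a control operator $B_0\in\cL(U,X_{-1})$, and a feedback $F\in\cL(X,U)$, put
$B:=B_0F$. The sampled-data system $(A,B)$ is
\begin{equation}\label{eq:sys}
\dot x(t)=A_{-1}x(t)+Bx(k\tau),\quad k\tau\le t<(k+1)\tau,\ k\in\mathbb Z_+;
\qquad x(0)=x^0\in X.
\end{equation}
Its \emph{step response} $H(t)x:=\int_0^tT_{-1}(s)Bx\,ds$ belongs to $\cL(X)$, and its
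solution is given by $x(k\tau+t)=(T(t)+H(t))x(k\tau)$ for $t\in[0,\tau]$.
Throughout the paper, $\omega\ge0$.

\begin{definition}[Exponential stability]
The system $(A,B)$ is \emph{exponentially stable with decay rate greater than $\omega$}
if, for some $M\ge1$ and $\widetilde\omega>\omega$,
\[
\|x(t)\|\le Me^{-\widetilde\omega t}\|x^0\|\qquad\forall x^0\in X,\ \forall t\ge0 .
\]
If no rate is mentioned, then $\omega=0$. A sequence of systems $(A_n,B_n)$ has this
property \emph{eventually uniformly} if the same $M$ and $\widetilde\omega$ work for all
sufficiently large $n$.
\end{definition}

Let $(A_n,B_n)$ be perturbed systems on $X$ with the same period $\tau$, semigroups
$T_n(t)$, and step responses $H_n(t)$. No relation between the domains, or between the
extrapolation spaces, is required. The first theorem uses the following assumptions.
\begin{itemize}
\item[(A1)] There are $M_0\ge1$ and $w_0\in\mathbb R$ such that
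$\|T(t)\|,\|T_n(t)\|\le M_0e^{w_0t}$ for all $n$ and $t\ge0$.
\item[(A2)] For some $w>w_0$, with $K:=R(w,A_{-1})B$ and $K_n:=R(w,(A_n)_{-1})B_n$,
\[
\|R(w,A_n)-R(w,A)\|\to0,\qquad \|K_n-K\|\to0 .
\]
\item[(A3)] $\|H(t)\|\to0$ as $t\downarrow0$.
\end{itemize}
Assumption (A3) holds if $B_0$ is bounded, if $B_0$ is $L^p$-admissible for some
$p<\infty$, or if $K$ is compact. In particular, it holds whenever $\dim U<\infty$.
In the setting of \cite{WY}, where $B_n=B\in\cL(X)$, the second limit in (A2) follows
from the first. Moreover, (A1) is then necessary for eventual uniform stability, by
Gronwall's lemma applied to $\|T_n(t)\|\le M+\|B\|\int_0^t\|T_n(s)\|ds$ on $[0,\tau]$.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be exponentially stable with decay rate greater than $\omega$, and assume
{\rm(A1)--(A3)}. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] The systems $(A_n,B_n)$ are eventually uniformly exponentially stable with
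decay rate greater than $\omega$.
\item[\rm(b)] There are $M>0$ and $\sigma>\omega$ such that
\[
\limsup_{n\to\infty}\|T_n(t)-T(t)\|\le Me^{-\sigma t}\qquad\forall t\ge0 .
\]
\item[\rm(c)] There are $t_0>0$ and $r_0>w_0$ such that
\[
\limsup_{n\to\infty}\|A_nR(r_0,A_n)T_n(t_0)\|<e^{-\omega t_0}.
\]
\end{itemize}
They imply the next statement, and are equivalent to it if $X$ is a Hilbert space.
\begin{itemize}
\item[\rm(d)] There are $s_0,C>0$ such that, for all sufficiently large $n$,
\[
\lambda\in\varrho(A_n)\quad\text{and}\quad\|R(\lambda,A_n)\|\le C
\qquad\text{whenever }\re\lambda\ge-\omega,\ |\im\lambda|\ge s_0 .
\]
\end{itemize}
\end{theorem}

By \cite[Theorems~3.2 and 4.3]{WY}, both stability theorems of \cite{WY} belong to the
special case in which the left-hand side in (b) is zero. In Theorem~\ref{thm:main}, the
constant $M$ is arbitrary, and the semigroups themselves may be unstable. Conditions
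(b)--(d) involve neither the controller nor $\tau$. Thus, under (A1)--(A3), a perturbation
that is tolerated by one controller achieving the prescribed rate is tolerated by all of
them. A criterion that does not need (A3), and covers the situation in \cite{W}, is given
in Proposition~\ref{prop:general}.

The second theorem concerns additive perturbations $D\in\cL(X_1,X)$, where $X_1$ is
$\dom(A)$ with the graph norm. It requires no common bound for the perturbed semigroups.
We say that \emph{$A+D$ is a generator} if, with domain $\dom(A)$, it generates a strongly
continuous semigroup $T_D(t)$. Fix $M_0$ and $w>w_0$ with $\|T(t)\|\le M_0e^{w_0t}$, and set
\[
\nu(D):=\sup_{s\in\mathbb R}\|DR(w+is,A)\|\in[0,\infty].
\]
Write $(T*h)(t):=\int_0^tT(t-s)h(s)ds$. For $1\le p<\infty$, let
$\gamma_p(D)\in[0,\infty]$ be the best constant in
\[
\|D(T*h)\|_{L^p([0,2\tau],X)}\le\gamma_p(D)\,\|h\|_{L^p([0,2\tau],X)}
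\qquad\forall h\in C([0,2\tau],X_1).
\]

\begin{theorem}\label{thm:add}
Let $B\in\cL(X)$, and let $(A,B)$ be exponentially stable with decay rate greater
than $\omega$.
\begin{itemize}
\item[\rm(a)] For each $p\in[1,\infty)$ there is $q_p>0$ such that $(A+D,B)$ is
exponentially stable with decay rate greater than $\omega$ whenever $A+D$ is a generator
and $\gamma_p(D)\le q_p$.
\item[\rm(b)] If $X$ is a Hilbert space, there is $q_*>0$ such that the same conclusion
holds whenever $A+D$ is a generator and $\nu(D)\le q_*$.
\item[\rm(c)] On every Banach space, there is $q^*>0$ with the following property.
If $\nu(D)>q^*$, then there is $E\in\cL(X)$ of rank one with $\|E\|<1$ such that $A+ED$
is a generator and $(A+ED,B')$ is not exponentially stable for any $B'\in\cL(X)$.
\end{itemize}
\end{theorem}

The case $p=1$ of (a) contains \cite[Theorem~1.2]{WY}; see Section~\ref{sec:add}.
To interpret (b) and (c), let $\mathcal D\subset\cL(X_1,X)$ be invariant under left
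multiplication by contractions, as both classes in \cite{WY} are. On a Hilbert space,
$\nu$ is bounded on $\mathcal D$ if and only if, for some $\epsilon>0$, stability is
preserved by every $D\in\epsilon\mathcal D$ for which $A+D$ is a generator.
Part (c) also gives the converse of \cite[Theorem~1.3]{WY} on every Banach space.

\begin{corollary}\label{cor:analytic}
Let $B\in\cL(X)$, let $(A,B)$ be exponentially stable, and suppose that $T(t)$ is not
analytic. For every $\alpha>0$ there is $D\in\cL(X_1,X)$ of rank one, with
$\|Dx\|\le\alpha\|Ax\|$ on $\dom(A)$, such that $A+D$ is a generator and $(A+D,B)$ is not
exponentially stable.
\end{corollary}

The proof of Theorem~\ref{thm:main} rests on two facts. Norm resolvent convergence controls
the semigroups at low frequencies, and under (A3) a held input has a vanishing effect at
high frequencies. We measure the high-frequency part by a seminorm, which adapts to
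sequences of semigroups the idea behind the critical growth bound of Nagel and Poland
\cite{NP} and Blake \cite{Blake}. For a single semigroup on a Hilbert space, the resolvent
description of that bound is due to Blake. The role of high frequencies in robustness is
also familiar from the theory of small feedback delays \cite{LRW}.

The quantities $\nu$ and $\gamma_p$ are of the kind used for continuous-time stability
radii \cite{PT,CLMR} and, in the case of $\nu$, for generation theorems \cite{KW}.
To prove Theorem~\ref{thm:add}(a) and (b), we compare the closed-loop operators on the
space of states reachable in one period. Part (c) combines pathological sampling
\cite{KHN} with rank-one perturbations. The latter were used in \cite{DS,AB} to show that
analyticity is necessary for the preservation of the generator property.

Section~\ref{sec:pre} gives a stability criterion for arbitrary control operators.
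Theorem~\ref{thm:main} is proved in Section~\ref{sec:gap}. Section~\ref{sec:add} proves
Theorem~\ref{thm:add} and Corollary~\ref{cor:analytic}, and shows that (A3) and the
Hilbert space hypotheses cannot be omitted. Section~\ref{sec:ex} treats two partial
differential equations.

\paragraph*{Notation and terminology}
We write $\mathbb Z_+=\{0,1,2,\dots\}$. The symbol $\cL(X,Y)$ stands for the bounded
operators from $X$ to $Y$, and $\cL(X):=\cL(X,X)$. The resolvent set and the resolvent of
$A$ are $\varrho(A)$ and $R(\lambda,A)=(\lambda I-A)^{-1}$. Limits of operators are taken
in the operator norm, and integrals of operators are strong integrals.
We abbreviate $V_n(t):=T_n(t)-T(t)$.

\section{Preliminaries}\label{sec:pre}
Since $B=(wI-A_{-1})K$ with $K\in\cL(X)$, the step response satisfies
\begin{equation}\label{eq:H}
H(t)=\Big(I-T(t)+w\int_0^tT(s)ds\Big)K,\qquad H(t+s)=H(t)+T(t)H(s);
\end{equation}
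compare \cite[Lemma~2.2]{LRT}. The same formulas hold for $H_n$. The operators
\[
\Delta:=T(\tau)+H(\tau),\qquad\Delta_n:=T_n(\tau)+H_n(\tau)
\]
advance the state by one period. Induction on $k$ gives
\begin{align}
\Delta_n^k&=T_n(k\tau)+\sum_{j=0}^{k-1}T_n\big((k-1-j)\tau\big)H_n(\tau)\Delta_n^j,
\label{eq:open}\\
\Delta_n^k&=\Delta^k+\sum_{j=0}^{k-1}\Delta^{k-1-j}(\Delta_n-\Delta)\Delta_n^j .
\label{eq:closed}
\end{align}
In this section, (A1)--(A3) are not assumed. We require only that
\begin{equation}\label{eq:loc}
\sup_n\sup_{0\le t\le\tau}\big(\|T_n(t)\|+\|H_n(t)\|\big)<\infty .
\end{equation}
The first lemma is a uniform version of a standard fact \cite[Proposition~2.1]{RT}.

\begin{lemma}\label{lem:power}
Under \eqref{eq:loc}, statement {\rm(a)} of Theorem~\ref{thm:main} holds if and only if
$\limsup_n\|\Delta_n^k\|<e^{-\omega k\tau}$ for some $k\ge1$. In particular, $(A,B)$ is
exponentially stable with decay rate greater than $\omega$ if and only if the spectral
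radius of $\Delta$ is less than $e^{-\omega\tau}$.
\end{lemma}
\begin{proof}
Statement (a) gives $\|\Delta_n^k\|\le Me^{-\widetilde\omega k\tau}$ for large $n$, and it
suffices to take $k$ large. Conversely, let $\|\Delta_n^k\|\le e^{-\widetilde\omega k\tau}$
for one $k$, one $\widetilde\omega>\omega$, and all large $n$. Write $t=(mk+j)\tau+s$ with
$m\in\mathbb Z_+$, $0\le j<k$, and $0\le s<\tau$. The solution at time $t$ is
$(T_n(s)+H_n(s))\Delta_n^j(\Delta_n^k)^mx^0$, so (a) follows from \eqref{eq:loc}.
For the last assertion, take a constant sequence.
\end{proof}

The next result replaces the sufficient condition of \cite[Proposition~2.3]{WY} by a
necessary and sufficient one.

\begin{proposition}\label{prop:general}
Let $(A,B)$ be exponentially stable with decay rate greater than $\omega$. Assume
\eqref{eq:loc} and that $H_n(k\tau)\to H(k\tau)$ for every $k\in\mathbb Z_+$. Then
statement {\rm(a)} of Theorem~\ref{thm:main} holds if and only if there are $M>0$ and
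$\theta\in(0,e^{-\omega\tau})$ such that
\begin{equation}\label{eq:ek}
e_k:=\limsup_{n\to\infty}\|V_n(\tau)T_n(k\tau)\|\le M\theta^k
\qquad\forall k\in\mathbb Z_+ .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:H}, for every $j\in\mathbb Z_+$,
\[
T_n(j\tau)H_n(\tau)=H_n((j+1)\tau)-H_n(j\tau)\to T(j\tau)H(\tau).
\]
Consequently,
\[
V_n(\tau)T_n(j\tau)H_n(\tau)=T_n((j+1)\tau)H_n(\tau)-T(\tau)T_n(j\tau)H_n(\tau)\to0 .
\]
Multiply \eqref{eq:open} from the left by $V_n(\tau)$. Since the operators $\Delta_n$ are
uniformly bounded and $\Delta_n-\Delta-V_n(\tau)\to0$, we obtain
\begin{equation}\label{eq:ek2}
e_k=\limsup_{n\to\infty}\|(\Delta_n-\Delta)\Delta_n^k\| .
\end{equation}
Hence (a) implies \eqref{eq:ek}.

Conversely, assume \eqref{eq:ek}. After increasing $M$ and $\theta<e^{-\omega\tau}$, we
also have $\|\Delta^k\|\le M\theta^k$ for all $k$. By \eqref{eq:closed} and \eqref{eq:ek2},
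\[
\limsup_{n\to\infty}\|\Delta_n^k\|\le M\theta^k+M^2k\theta^{k-1}.
\]
This is less than $e^{-\omega k\tau}$ for large $k$, and Lemma~\ref{lem:power} gives (a).
\end{proof}

For the Desch-Schappacher perturbations in \cite{W}, Lemmas~3.4 and 3.5 of that paper show
that $T_n(t)\to T(t)$ and $H_n(t)\to H(t)$ locally uniformly in $t$. The main theorem of
\cite{W} therefore falls under the case $e_k\equiv0$.

\section{General semigroup and norm resolvent perturbations}\label{sec:gap}
We now prove Theorem~\ref{thm:main}. Assumptions (A1)--(A3) are in force throughout this
section, and they imply \eqref{eq:loc}. For $r>w_0$, define
\[
Q(r):=I-rR(r,A),\qquad Q_n(r):=I-rR(r,A_n)=-A_nR(r,A_n).
\]
The resolvents have norm at most $M_0/(r-w_0)$. Hence
$\|Q(r)\|,\|Q_n(r)\|\le M_1:=1+2M_0$ for $r\ge2|w_0|+1$.

We begin with the low frequencies. The identity \eqref{eq:TK} below is taken from the usual
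proof of the Trotter-Kato theorem \cite[Section~3.4]{Pazy}.

\begin{lemma}\label{lem:low}
Let $r>w_0$. As $n\to\infty$, locally uniformly in $t\ge0$,
\[
R(r,A_n)\to R(r,A),\qquad V_n(t)R(r,A)\to0,\qquad H_n(t)\to H(t).
\]
Moreover, $Q(\rho)K\to0$ as $\rho\to\infty$.
\end{lemma}
\begin{proof}
The first limit follows from
\[
R(r,A_n)-R(r,A)=(wI-A_n)R(r,A_n)\big[R(w,A_n)-R(w,A)\big](wI-A)R(r,A),
\]
in which the outer factors are bounded uniformly in $n$.

Let $\rho>w_0$. Differentiating $s\mapsto T_n(t-s)R(\rho,A_n)T(s)R(\rho,A)x$ and
integrating over $[0,t]$, we get
\begin{equation}\label{eq:TK}
R(\rho,A_n)V_n(t)R(\rho,A)=\int_0^tT_n(t-s)\big[R(\rho,A_n)-R(\rho,A)\big]T(s)ds .
\end{equation}
The right-hand side tends to zero uniformly on each interval $[0,t_1]$. Now write
\[
V_n(t)R(r,A)=\rho R(\rho,A_n)V_n(t)R(r,A)+T_n(t)Q_n(\rho)R(r,A)-Q_n(\rho)R(r,A)T(t).
\]
The first term tends to zero by \eqref{eq:TK}, because $R(r,A)$ is the product of
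$R(\rho,A)$ and the bounded operator $(\rho I-A)R(r,A)$. In the other two terms,
$Q_n(\rho)R(r,A)\to-R(\rho,A)AR(r,A)$. Thus
\[
\limsup_{n\to\infty}\sup_{0\le t\le t_1}\|V_n(t)R(r,A)\|\le\frac{c}{\rho-w_0}
\]
with $c$ independent of $\rho$. Letting $\rho\to\infty$ proves the second limit.

By \eqref{eq:H} and (A3), $T(t)K\to K$ as $t\downarrow0$. Dominated convergence gives
\[
\|Q(\rho)K\|\le\int_0^\infty e^{-s}\|K-T(s/\rho)K\|ds\to0\qquad(\rho\to\infty).
\]
In $V_n(t)K=V_n(t)Q(\rho)K+\rho V_n(t)R(\rho,A)K$, let first $n\to\infty$ and then
$\rho\to\infty$. This shows that $V_n(t)K\to0$, and hence $T_n(t)K_n\to T(t)K$, locally
uniformly in $t$. The third limit now follows from \eqref{eq:H}.
\end{proof}

To measure the high frequencies, we define a seminorm on bounded sequences $(L_n)$ in
$\cL(X)$ by
\[
[L_n]:=\limsup_{r\to\infty}\,\limsup_{n\to\infty}\|Q_n(r)L_n\| .
\]
It ignores finitely many terms of the sequence and has the following properties.
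\begin{itemize}
\item[(S1)] $[L_n]\le M_1\limsup_n\|L_n\|$.
\item[(S2)] $[S_nL_nS_n']\le\sup_n\|S_n\|\cdot[L_n]\cdot\sup_n\|S'_n\|$ for bounded
sequences $(S_n)$, $(S_n')$ such that $S_n$ commutes with the resolvent of $A_n$.
\item[(S3)] $[L_n]=0$ if $L_nX\subset\dom(A_n)$ and $\sup_n\|A_nL_n\|<\infty$.
\end{itemize}
The first two are immediate, and the third follows from $Q_n(r)L_n=-R(r,A_n)A_nL_n$.
We shall compare each statement of Theorem~\ref{thm:main} with the condition
\begin{equation}\label{eq:HF}
\exists M>0,\ \exists\sigma>\omega:\qquad[T_n(t)]\le Me^{-\sigma t}\quad\forall t\ge0 .
\end{equation}
By (S2) and (A1), it is enough to verify \eqref{eq:HF} on the integer multiples of one
positive number.

\begin{lemma}\label{lem:nec}
Statement {\rm(a)} of Theorem~\ref{thm:main} implies \eqref{eq:HF}.
\end{lemma}
\begin{proof}
By (A2) and Lemma~\ref{lem:low}, $[K_n]=\limsup_{r\to\infty}\|Q(r)K\|=0$. Hence
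$[H_n(\tau)]=0$ by \eqref{eq:H} and (S2). Each term of the sum in \eqref{eq:open} then has
seminorm zero. Therefore
$[T_n(k\tau)]=[\Delta_n^k]\le M_1Me^{-\widetilde\omega k\tau}$ for all $k\in\mathbb Z_+$.
\end{proof}

\begin{theorem}\label{thm:HF}
Condition \eqref{eq:HF} is equivalent to statement {\rm(c)} of Theorem~\ref{thm:main} and
implies statement {\rm(d)}. If $X$ is a Hilbert space, then {\rm(d)} implies \eqref{eq:HF}.
\end{theorem}
\begin{proof}
\emph{Step 1: \eqref{eq:HF} is equivalent to} (c).
Given \eqref{eq:HF}, choose $t_0>0$ with $Me^{-\sigma t_0}<e^{-\omega t_0}$. Then (c) holds
for every sufficiently large $r_0$.

Conversely, assume (c) and put $P_n:=Q_n(r_0)$. There is $\sigma>\omega$ such that
\begin{equation}\label{eq:c}
\|P_nT_n(t_0)\|\le e^{-\sigma t_0}\qquad\text{for all large }n.
\end{equation}
Since $I-P_n=r_0R(r_0,A_n)$, we have
\[
T_n(kt_0)=\big(P_nT_n(t_0)\big)^k+r_0R(r_0,A_n)\sum_{j=0}^{k-1}P_n^jT_n(kt_0).
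\]
By (S3), the last term has seminorm zero. Thus $[T_n(kt_0)]\le M_1e^{-\sigma kt_0}$, which
gives \eqref{eq:HF}.

\emph{Step 2:} (c) \emph{implies} (d).
Let $n$ satisfy \eqref{eq:c}. For $\re\lambda\ge-\omega$ and $\lambda\ne r_0$, define
\begin{align*}
W_n&:=\int_0^{t_0}e^{-\lambda s}T_n(s)ds
+\frac{r_0e^{-\lambda t_0}}{\lambda-r_0}T_n(t_0)R(r_0,A_n),\\
Y_n&:=e^{-\lambda t_0}P_nT_n(t_0)-\frac{r_0e^{-\lambda t_0}}{\lambda-r_0}T_n(t_0).
\end{align*}
The operator $W_n$ maps $X$ into $\dom(A_n)$ and commutes with $A_n$ on $\dom(A_n)$.
Applying $\lambda I-A_n$ to the integral gives $I-e^{-\lambda t_0}T_n(t_0)$, while
$(\lambda I-A_n)R(r_0,A_n)=I+(\lambda-r_0)R(r_0,A_n)$. Hence
\[
(\lambda I-A_n)W_n=I-Y_n .
\]
Put $\theta:=e^{-(\sigma-\omega)t_0}<1$. Since $|e^{-\lambda t_0}|\le e^{\omega t_0}$, there
is $s_0>0$, independent of $n$, such that $\|Y_n\|\le(1+\theta)/2$ when
$|\im\lambda|\ge s_0$. For these $\lambda$, the operator $\lambda I-A_n$ is bijective, and
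its inverse $W_n(I-Y_n)^{-1}$ is bounded uniformly in $n$ and $\lambda$.

\emph{Step 3: on a Hilbert space,} (d) \emph{implies \eqref{eq:HF}.}
We use a contour argument of Gearhart-Pr\"uss type; compare \cite{Blake}. Below, $n$ is
large, and the constants $c_j$ do not depend on $n$. Put $\sigma:=\omega+1/(2C)$ and
$v:=|w_0|+1$. By a Neumann series, the resolvent exists and satisfies
$\|R(\lambda,A_n)\|\le2C$ for $\re\lambda\ge-\sigma$, $|\im\lambda|\ge s_0$. The resolvent
identity gives
\begin{equation}\label{eq:strip}
\|R(\xi+is,A_n)x\|\le c_1\|R(v+is,A_n)x\|\qquad(-\sigma\le\xi\le v,\ |s|\ge s_0),
\end{equation}
and Plancherel's theorem gives
\begin{equation}\label{eq:Pl}
\int_{\mathbb R}\|R(v+is,A_n)x\|^2ds=2\pi\int_0^\infty e^{-2vt}\|T_n(t)x\|^2dt
\le c_2\|x\|^2 .
\end{equation}
Both estimates also hold for the adjoints of the resolvents.

Let $x,y\in X$ and $t>0$. By \eqref{eq:Pl} and the Cauchy-Schwarz inequality, the function
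$s\mapsto\langle R(v+is,A_n)^2x,y\rangle$ is integrable. Fourier inversion yields
\[
t\langle T_n(t)x,y\rangle=\frac1{2\pi i}\int_{\re\lambda=v}
e^{\lambda t}\langle R(\lambda,A_n)^2x,y\rangle d\lambda .
\]
By \eqref{eq:strip} and the Riemann-Lebesgue lemma, the integrand tends to zero as
$|\im\lambda|\to\infty$, uniformly for $-\sigma\le\re\lambda\le v$. We may therefore move
the two half-lines on which $|\im\lambda|\ge s_0$ to $\re\lambda=-\sigma$. Let $\Gamma$ be
the polygonal path through $-\sigma-is_0$, $v-is_0$, $v+is_0$, $-\sigma+is_0$, in this
order, and set
\[
L_n(t):=\frac1{2\pi i}\int_\Gamma e^{\lambda t}R(\lambda,A_n)^2d\lambda .
\]
Then
\begin{align*}
\big|\langle(tT_n(t)-L_n(t))x,y\rangle\big|
&\le\frac{e^{-\sigma t}}{2\pi}\int_{|s|\ge s_0}
\|R(-\sigma+is,A_n)x\|\,\|R(-\sigma+is,A_n)^*y\|\,ds\\
&\le c_3e^{-\sigma t}\|x\|\,\|y\| .
\end{align*}
On the compact path $\Gamma$, both $R(\lambda,A_n)$ and $A_nR(\lambda,A_n)$ are bounded
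uniformly in $n$. Hence $[L_n(t)]=0$ by (S3), and $t[T_n(t)]\le M_1c_3e^{-\sigma t}$ by (S1).
Since $[T_n(t)]$ is bounded for $t\le1$, we obtain \eqref{eq:HF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Lemma~\ref{lem:nec} and Theorem~\ref{thm:HF}, it remains to prove that
\eqref{eq:HF} implies (b) and that (b) implies (a).

Assume \eqref{eq:HF}. Lemma~\ref{lem:nec}, applied to the constant sequence $(A,B)$, gives
$M'>0$ and $\sigma'>\omega$ such that
$\limsup_{r\to\infty}\|Q(r)T(t)\|\le M'e^{-\sigma't}$ for $t\ge0$. For $r>w_0$,
\[
V_n(t)=Q_n(r)T_n(t)-Q(r)T(t)+rT_n(t)\big(R(r,A_n)-R(r,A)\big)+rV_n(t)R(r,A).
\]
The last two terms tend to zero as $n\to\infty$ by Lemma~\ref{lem:low}. Letting
$n\to\infty$ and then $r\to\infty$, we find that
$\limsup_n\|V_n(t)\|\le Me^{-\sigma t}+M'e^{-\sigma't}$. This proves (b).

Assume (b). The hypotheses of Proposition~\ref{prop:general} hold by Lemma~\ref{lem:low}.
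The identity
\[
V_n(\tau)T_n(k\tau)=V_n((k+1)\tau)-T(\tau)V_n(k\tau)
\]
shows that $e_k\le M(1+\|T(\tau)\|)e^{-\sigma k\tau}$. Hence (a) holds.
\end{proof}

\section{Relatively bounded perturbations}\label{sec:add}
We turn to Theorem~\ref{thm:add}, and assume in its proof that $B\in\cL(X)$. When $A+D$ is
a generator, put $\Delta_D:=T_D(\tau)+\int_0^\tau T_D(s)B\,ds$.

Let us first relate $\gamma_1$ to the Miyadera-Voigt condition used in \cite{WY},
\begin{equation}\label{eq:MV}
\int_0^{t_0}\|DT(t)x\|dt\le q\|x\|\qquad\forall x\in\dom(A).
\end{equation}
If $q<1$, then $A+D$ is a generator \cite[Corollary~III.3.16]{EN}. Fubini's theorem and
\eqref{eq:MV}, applied to the vectors $T(kt_0)h(s)$, give
$\gamma_1(D)\le q\sum_{0\le k<2\tau/t_0}\|T(kt_0)\|$. Thus Theorem~\ref{thm:add}(a) implies
\cite[Theorem~1.2]{WY}.

Fix $p\in[1,\infty)$ and define the bounded operator
\[
\Phi:L^p([0,\tau],X)\to X,\qquad\Phi h:=(T*h)(\tau).
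\]
Let $Z$ be its range, with the norm $\|z\|_Z:=\inf\{\|h\|_{L^p}:\Phi h=z\}$. As a quotient
of $L^p([0,\tau],X)$, this is a Banach space. It is continuously embedded in $X$ and does
not depend on $D$.

\begin{theorem}\label{thm:Z}
Suppose that $A+D$ is a generator and $\gamma:=\gamma_p(D)<1$. Then
$\Delta,\Delta_D\in\cL(X,Z)$, and
\[
\|\Delta_D-\Delta\|_{\cL(Z)}\le\big(1+\tau^{1/p}\|B\|\,\|\Phi\|\big)\frac{\gamma}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
The map $h\mapsto D(T*h)$ extends from the dense subspace $C([0,2\tau],X_1)$ to an operator
$\cG$ of norm $\gamma$ on $L^p([0,2\tau],X)$. The closed subspace of functions vanishing on
$[0,\tau]$ is invariant under $\cG$, as one sees by approximating with continuous
$X_1$-valued functions that vanish there. Hence it is also invariant under $(I-\cG)^{-1}$.

For $h\in C([0,2\tau],X_1)$, the function $x:=T*h$ is continuous in $X_1$ and continuously
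differentiable in $X$. It satisfies $x(0)=0$ and $\dot x=(A+D)x+(h-\cG h)$. The variation of
constants formula for $T_D$ gives
\begin{equation}\label{eq:conv}
T*h=T_D*(I-\cG)h .
\end{equation}
Both sides define bounded operators from $L^p([0,2\tau],X)$ to $C([0,2\tau],X)$, so
\eqref{eq:conv} holds for every $h\in L^p([0,2\tau],X)$.

For $x\in X$, put $g_x(s):=\tau^{-1}T_D(s)x+Bx$. By \eqref{eq:conv},
\[
\Delta_Dx=(T_D*g_x)(\tau)=\Phi\big(((I-\cG)^{-1}g_x)|_{[0,\tau]}\big).
\]
Thus $\Delta_D\in\cL(X,Z)$. The choice $D=0$ shows that $\Delta\in\cL(X,Z)$.

Now let $z=\Phi h\in Z$. Extend $h$ to a function $h_0$ on $[0,2\tau]$ by the constant value
$Bz$. Then
\[
(T*h_0)(\tau)=z,\qquad(T*h_0)(2\tau)=\Delta z,\qquad
\|h_0\|_{L^p}\le\big(1+\tau^{1/p}\|B\|\,\|\Phi\|\big)\|h\|_{L^p}.
\]
Let $\chi$ be the indicator function of $[0,\tau]$, and define
\[
g:=h_0-\chi\cG h_0,\qquad f:=(I-\cG)^{-1}\big((1-\chi)\cG h_0\big).
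\]
The function $f$ vanishes on $[0,\tau]$, and
$\|f\|_{L^p}\le\gamma(1-\gamma)^{-1}\|h_0\|_{L^p}$. Since $g=(I-\cG)(h_0+f)$, identity
\eqref{eq:conv} gives $T_D*g=T*h_0+T*f$. At time $\tau$, this reads $(T_D*g)(\tau)=z$.
Because $g=Bz$ on $(\tau,2\tau]$, it follows that
\[
\Delta_Dz=(T_D*g)(2\tau)=\Delta z+\Phi\big(f(\tau+\cdot)\big).
\]
Hence $\|\Delta_Dz-\Delta z\|_Z\le\|f\|_{L^p}$. Taking the infimum over $h$ proves the estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
(a) Let $J:Z\to X$ be the embedding. For $S\in\cL(X,Z)$, the operators $JS$ and $SJ$ have the
same spectral radius. So $\Delta$ has the same spectral radius on $X$ and on $Z$, and the
same is true of $\Delta_D$ when $\gamma_p(D)<1$. By Lemma~\ref{lem:power}, there is $k\ge1$
with $\|\Delta^k\|_{\cL(Z)}<e^{-\omega k\tau}$. By Theorem~\ref{thm:Z}, there is
$q_p\in(0,1)$ such that $\gamma_p(D)\le q_p$ implies
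$\|\Delta_D^k\|_{\cL(Z)}<e^{-\omega k\tau}$. The spectral radius of $\Delta_D$ on $X$ is then
less than $e^{-\omega\tau}$, and Lemma~\ref{lem:power} applies.

(b) Extend $h\in C([0,2\tau],X_1)$ by zero to $[0,\infty)$. Then
$\|(T*h)(t)\|_{X_1}=O(e^{w_0t})$, and on the line $\re\lambda=w$ the Laplace transform of
$D(T*h)$ equals $DR(\lambda,A)\widehat h(\lambda)$. By Plancherel's theorem,
\[
\int_0^\infty e^{-2wt}\|D(T*h)(t)\|^2dt\le\nu(D)^2\int_0^{2\tau}e^{-2wt}\|h(t)\|^2dt .
\]
Thus $\gamma_2(D)\le e^{2\tau|w|}\nu(D)$, and we may take $q_*:=e^{-2\tau|w|}q_2$.

(c) Apply Theorem~\ref{thm:main} to the constant sequence $(A,B)$. By statement (d), there is
an integer $k_0\ge1$ such that $\mu_k:=2\pi ik/\tau\in\varrho(A)$ for all integers
$|k|\ge k_0$. For every $\lambda=w+is$, one of these points satisfies
$|\mu_k-\lambda|\le|w|+2\pi k_0/\tau$. From
\[
DR(\lambda,A)=DR(\mu_k,A)\big(I+(\mu_k-\lambda)R(\lambda,A)\big)
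\]
we obtain
\[
\nu(D)\le q^*\sup_{|k|\ge k_0}\|DR(\mu_k,A)\|,\qquad
q^*:=1+\frac{M_0(|w|+2\pi k_0/\tau)}{w-w_0}.
\]

Suppose that $\nu(D)>q^*$. Since $\dom(A)$ is dense, there are $\mu=\mu_k$ with $|k|\ge k_0$
and a unit vector $z\in\dom(A)$ such that $\|DR(\mu,A)z\|>1$. By the Hahn-Banach theorem,
there is $\phi\in X^*$ with $\|\phi\|<1$ and $\phi(DR(\mu,A)z)=1$. Define $Ex:=\phi(x)z$.
Then $\|E\|<1$ and $ED\in\cL(X_1)$. The sum of $A$ and an operator in $\cL(X_1)$ is a
generator \cite[Corollary~III.1.5]{EN}, so $A+ED$ is a generator.

The functional $\psi:=\phi\circ DR(\mu,A)\in X^*$ satisfies $\psi(z)=1$ and
\[
\psi\big((\mu I-A-ED)x\big)=\phi(Dx)-\phi(Dx)\psi(z)=0\qquad\forall x\in\dom(A).
\]
Hence $\psi\circ T_{ED}(t)=e^{\mu t}\psi$. For every $B'\in\cL(X)$, each solution of
$(A+ED,B')$ therefore satisfies
\[
\psi\big(x((j+1)\tau)\big)
=e^{\mu\tau}\psi(x(j\tau))+\frac{e^{\mu\tau}-1}{\mu}\,\psi(B'x(j\tau))=\psi(x(j\tau))
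\qquad\forall j\in\mathbb Z_+ .
\]
The solution starting at $z$ does not tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
A strongly continuous semigroup is analytic if its generator $G$ satisfies
$i\mathbb R\subset\varrho(G)$ and $\sup_{s\in\mathbb R}\|sR(is,G)\|<\infty$
\cite[Corollary~3.7.18]{ABHN}. If $\nu(A)$ were finite, this criterion would apply to
$G=A-wI$, because $\lambda R(\lambda,A)=I+AR(\lambda,A)$. Hence $\nu(\alpha A)=\infty$.
Apply Theorem~\ref{thm:add}(c) to $\alpha A$, and set $D:=\alpha EA$.
\end{proof}

The last two examples of this section concern the hypotheses of the theorems. In both,
$\omega=0$.

\begin{example}[Assumption (A3) cannot be omitted]
Let $X=\ell^2$, $\tau=1$, and $A=\operatorname{diag}(-1+2\pi ik)_{k\ge1}$. Obtain $A_n$ by
adding $\pi i$ to the $n$th diagonal entry. Take $w_0=-1$ and $w=0$, and choose $B,B_n$ so that
$K=K_n=-(e-1)^{-1}I$. Then (A1) and (A2) hold, and so does statement (b) of
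Theorem~\ref{thm:main}, since $\|V_n(t)\|\le2e^{-t}$. By \eqref{eq:H},
\[
\Delta=\frac{eT(1)-I}{e-1}=0,\qquad\Delta_n=\frac{eT_n(1)-I}{e-1}.
\]
Each $\Delta_n$ has the eigenvalue $-2/(e-1)<-1$, so statement (a) fails.
\end{example}

\begin{example}[The Hilbert space hypotheses cannot be omitted]
We adapt the translation semigroup of Greiner, Voigt, and Wolff \cite{GVW}. For $m\ge1$, let
$Y_m$ consist of all $f\in C_0[0,\infty)$ with
\[
\|f\|_m:=\|f\|_\infty+m\int_0^\infty e^{m\xi}|f(\xi)|d\xi<\infty .
\]
The left translations $S_m(t)$ form a strongly continuous contraction semigroup on $Y_m$.
Testing on narrow peaks at $\xi=t+1$ shows that $\|S_m(t)\|=1$. Let $G_m$ be the generator.
For $\re\lambda>0$, we have $|(R(\lambda,G_m)f)(\xi)|\le\int_\xi^\infty|f|$, and hence
$\|R(\lambda,G_m)\|\le2/m$. This uniform bound extends to $\re\lambda\ge0$.

Let $X$ be the $\ell^1$-sum of the spaces $Y_m$, let $T(t):=e^{-t}\bigoplus_mS_m(t)$, and let
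$B=B_n=0$. Let $D_n$ be the projection onto $Y_n$, and put $A_n:=A+D_n$. With $w_0=0$ and
$w=1$, assumptions (A1)--(A3) and statement (d) of Theorem~\ref{thm:main} hold, and
$\nu(D_n)\le2/n$. The nominal system is exponentially stable, but $\|T_n(t)\|=1$ for all $n$
and $t$.
\end{example}

\section{Examples}\label{sec:ex}
We apply Theorem~\ref{thm:main} to a perturbation of the principal part of a hyperbolic
equation, and Theorem~\ref{thm:add} to a semigroup that is not analytic.

\begin{example}[Uncertain wave speed and boundary control]
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $a>\omega$,
$b\in L^\infty(\Omega)$, and $g_1,\dots,g_m\in L^2(\partial\Omega)$. Let
$\kappa\in L^\infty(\Omega)$ be real with positive essential infimum. Consider
\[
z_{tt}+2az_t=\operatorname{div}(\kappa\nabla z)+bz\quad\text{in }\Omega,\qquad
\kappa\,\partial_{\mathbf n}z=\sum_{j=1}^mg_ju_j\quad\text{on }\partial\Omega .
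\]
Put $V:=H^1(\Omega)$, with antidual $V^*$. Define $P_\kappa\in\cL(V,V^*)$ and
$G\in\cL(\mathbb C^m,V^*)$ by
\[
\langle P_\kappa z,v\rangle:=\int_\Omega(\kappa\nabla z\cdot\nabla\bar v+z\bar v),\qquad
\langle Gu,v\rangle:=\sum_{j=1}^mu_j\int_{\partial\Omega}g_j\bar v .
\]
We use the state $(z,y)$, where $y:=z_t+az$, in $X:=V\times L^2(\Omega)$. The generator and
the control operator are
\[
A_\kappa=J_\kappa-aI+L,\qquad B_0u=(0,Gu),
\]
where $J_\kappa(z,y):=(y,-P_\kappa z)$ on $\{(z,y)\in V\times V:P_\kappa z\in L^2(\Omega)\}$,
and $L(z,y):=(0,(1+a^2+b)z)$. The extrapolation space is $L^2(\Omega)\times V^*$. Suppose
that $F\in\cL(X,\mathbb C^m)$ and $\tau$ give a decay rate greater than $\omega$ for the
coefficient $\kappa$.

Let real functions $\kappa_n$ converge to $\kappa$ in $L^\infty(\Omega)$. We may assume that
they have a common positive lower bound. The operator $J_{\kappa_n}$ is skew-adjoint for the
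norm $(\langle P_{\kappa_n}z,z\rangle+\|y\|_{L^2}^2)^{1/2}$. These norms are uniformly
equivalent to that of $X$, and $L$ is bounded, so (A1) holds. For large $w$ and
$(f,g)\in V\times V^*$,
\[
R(w,(A_\kappa)_{-1})(f,g)=\big(z,(w+a)z-f\big),\qquad
z=\big(P_\kappa+w^2+2aw-1-b\big)^{-1}\big(g+(w+a)f\big),
\]
where the inverse exists by the Lax-Milgram lemma. Since $P_{\kappa_n}\to P_\kappa$ in
$\cL(V,V^*)$, we get (A2). As $K$ has finite rank, (A3) holds as well.

For $\re\lambda\ge-\omega>-a$, the operators $R(\lambda+a,J_{\kappa_n})$ are bounded uniformly
in $n$ and $\lambda$. If $(f,g)\in X$ and $(z,y)=R(\lambda+a,J_{\kappa_n})(f,g)$, then
$(\lambda+a)z=y+f$. Consequently,
\[
\|LR(\lambda+a,J_{\kappa_n})\|\le\frac{c}{|\lambda+a|}
\]
with $c$ independent of $n$ and $\lambda$. A Neumann series gives statement (d) of
Theorem~\ref{thm:main}. Since the sequence $(\kappa_n)$ was arbitrary, the same controller
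gives a decay rate greater than $\omega$ for all real coefficients in an
$L^\infty$-neighborhood of $\kappa$.

The semigroups need not converge in norm. Let $\Omega=(0,\pi)$, and let $b$, $\kappa$, and
$\kappa_n\ne\kappa$ be real constants. For large $j$, the operator $A_\kappa$ has the
eigenvalue $-a+i\beta_j$ with eigenvector $(\cos j\xi,\,i\beta_j\cos j\xi)$, where
\[
\beta_j=(\kappa j^2-a^2-b)^{1/2}=j\sqrt\kappa+O(1/j).
\]
Fix $t>0$, and let $j_n$ be the integer part of $\pi/(t|\sqrt{\kappa_n}-\sqrt\kappa|)$. The
normalized eigenvectors of index $j_n$ for $\kappa_n$ and $\kappa$ differ by $o(1)$, whereas
their phases at time $t$ differ by $\pm\pi+o(1)$. Thus
\[
\liminf_{n\to\infty}\|T_n(t)-T(t)\|\ge2e^{-at}\qquad\forall t>0 .
\]
This perturbation is therefore not small in any of the senses used in \cite{WY,W}.
\end{example}

\begin{example}[Uncertain viscosity in a dispersive equation]
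Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $X:=L^2(\mathbb T)$. On
$\dom(A):=H^3(\mathbb T)$, define
\[
Az:=-z'''+z'',\qquad Dz:=d\,z'',
\]
where $d\in W^{1,\infty}(\mathbb T)$ and $\|d\|_\infty<1$. The normalized Fourier modes
$\varphi_k$ are eigenvectors of $A$ with eigenvalues $ik^3-k^2$, so $T(t)$ is not analytic.
For $\re\lambda>0$,
\[
\|DR(\lambda,A)\|\le\|d\|_\infty\sup_{k\in\mathbb Z}\frac{k^2}{|\lambda+k^2-ik^3|}
\le\|d\|_\infty .
\]
Hence $(0,\infty)\subset\varrho(A+D)$, and $\nu(D)\le\|d\|_\infty$ with $w=1$. Integration by
parts gives
\[
\re\langle(A+D)z,z\rangle\le-(1-\|d\|_\infty)\|z'\|^2+\|d'\|_\infty\|z'\|\,\|z\|
\le c_d\|z\|^2
\]
for some constant $c_d$. By the Lumer-Phillips theorem, $A+D$ is a generator. Now suppose that
$B\in\cL(X)$ gives a nominal decay rate greater than $\omega$. By Theorem~\ref{thm:add}(b),
this property persists whenever $\|d\|_\infty$ is below a threshold that does not depend on
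$\|d'\|_\infty$.

No nonzero constant $d$ satisfies \eqref{eq:MV}, whatever $q$ and $t_0$ are. Indeed, the unit
vector $z_N:=N^{-1/2}\sum_{j=1}^N\varphi_{2^j}$ satisfies
$\|DT(t)z_N\|\ge|d|e^{-2}4^jN^{-1/2}$ on the disjoint intervals $[4^{-j},2\cdot4^{-j}]$,
$1\le j\le N$. Hence $\int_0^{t_0}\|DT(t)z_N\|dt\to\infty$ as $N\to\infty$. Neither stability
theorem of \cite{WY} applies to this perturbation.
\end{example}

\section{Concluding remarks}
Under (A1)--(A3), eventual uniform stability of the perturbed sampled-data systems is
decided by the high-frequency behavior of the perturbed open loops, and norm closeness of
the semigroups is not needed. For additive perturbations on Hilbert spaces, the quantity
$\nu$ determines, up to a constant factor, which classes invariant under left multiplication
by contractions are tolerated. The latter result assumes that the control operator is bounded
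and that the perturbed operator is a generator. On general Banach spaces, we have obtained a
sufficient condition in terms of $\gamma_p$ and a necessary one in terms of $\nu$; an exact
description of the tolerated classes on such spaces is not given here.

\end{document}
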